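\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\renewcommand{\theenumi}{\roman{enumi}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\Sym}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}

\title[Flat Points and Approximation by Eigenvalues]{Flat Points and the Rate of Approximation by the Smallest Eigenvalue of a Matrix Pencil and by Planar Spectrahedra}
\author{Claude}
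\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The smallest eigenvalue of a symmetric pencil $A+tB$ never equals $-t^4$. We show that the least possible uniform error on $[-1,1]$ for $n\times n$ matrices is $\exp(-2\pi\sqrt n+O(n^{1/4}))$. More generally, if a concave analytic function, or the analytic boundary of a planar convex body, has $\kappa\ge1$ points of zero curvature, then the best approximation by pencils of size $n$ has error $\exp(-2\pi\sqrt{n/\kappa}+O(n^{1/4}))$, whatever the orders of these points. If $\kappa=0$, the error decays geometrically. In particular, the distance from the TV screen $x_1^4+x_2^4\le1$ to the spectrahedra of size $n$ is $\exp(-\pi\sqrt n+O(n^{1/4}))$.
\end{abstract}

\maketitle

\section{Introduction}

Denote by $\Sym^n$ the space of real symmetric matrices of size $n$, and by $\lmin(X)$ the smallest eigenvalue of $X\in\Sym^n$. For $A,B\in\Sym^n$, the function $\lmin(A+tB)$ is concave in $t$, but its local shape is restricted. Sekiguchi, Ochiai and Waki \cite[Theorem 4.2]{SOW} proved that, when $A$ is positive semidefinite, an eigenvalue of $A+tB$ either vanishes identically or has a leading term of degree at most $2$. From this they deduced the rate $O(k^{-1/2})$ for alternating projections between the semidefinite cone and a line meeting it in one point. Their theorem shows, for instance, that $\lmin(A+tB)=-t^4$ is impossible in every size $n$.

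We ask how nearly this restriction can be violated, and whether anything else prevents fast approximation by eigenvalues. For a concave function $f$ on $[-1,1]$, put
\[
 E_n(f)=\inf_{A,B\in\Sym^n}\ \max_{|t|\le1}\ |\lmin(A+tB)-f(t)|.
\]
It turns out that the leading term of $\log E_n(f)$ is determined by the number of points at which $f$ breaks the restriction.

\begin{thm}\label{thm:function}
Let $f$ be concave and real analytic on a neighborhood of $[-1,1]$, with $f''(\pm1)\ne0$. Let $\kappa$ be the number of distinct zeros of $f''$ in $(-1,1)$. If $\kappa=0$, then $E_n(f)=O(e^{-cn})$ for some $c>0$. If $\kappa\ge1$, then
\[
 E_n(f)=\exp\bigl(-2\pi\sqrt{n/\kappa}+O(n^{1/4})\bigr).
\]
The same formula holds with $\kappa=1$ for $f(t)=-|t|^\alpha$ and every real $\alpha>2$.
\end{thm}

There is a parallel statement for convex sets. For a convex body $K\subset\R^2$, let $E_n(K)$ be the infimum of the Hausdorff distances from $K$ to the spectrahedra $\{x:A_0+x_1A_1+x_2A_2\succeq0\}$ with $A_i\in\Sym^n$.

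\begin{thm}\label{thm:body}
Suppose that $\partial K$ is a nonsingular real analytic curve with exactly $\kappa$ points of zero curvature. If $\kappa=0$, then $E_n(K)=O(e^{-cn})$ for some $c>0$. If $\kappa\ge1$, then
\[
 E_n(K)=\exp\bigl(-2\pi\sqrt{n/\kappa}+O(n^{1/4})\bigr).
\]
The same formula holds with $\kappa=4$ for the unit ball of the $\ell_\alpha$ norm and every real $\alpha>2$.
\end{thm}

Both theorems follow from Theorem \ref{thm:main}. For an algebraic boundary with $\kappa=0$, the geometric rate is optimal unless $K$ is itself a spectrahedron (Proposition \ref{prop:algebraic}).

Exact representations in the plane are well understood. Helton and Vinnikov \cite{HV} characterized planar spectrahedra and observed that the TV screen is not one. If auxiliary variables are allowed, every closed convex semialgebraic set in the plane has a second-order cone representation \cite{Sch}. For approximation without auxiliary variables, diagonal matrices give the classical error $O(n^{-2})$. O'Reilly and Chandrasekaran \cite{OC} showed that, for blocks of bounded size, this is essentially optimal over all Lipschitz convex functions or all convex bodies. Fast rates are available for special targets: Fawzi, Saunderson and Parrilo \cite{FSP} obtained them for the logarithm and other operator concave functions by Gaussian quadrature. We are not aware of an earlier geometric upper bound for general analytic targets with nonzero curvature, or of an earlier quantitative lower bound for $-t^4$ or the TV screen.

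The form of the rate recalls rational approximation. Following Newman \cite{N} and Ganelius \cite{Ga}, among others, Stahl \cite{St} proved that for noninteger $a>0$ the best rational approximation of degree $n$ to $x^a$ on $[0,1]$ has error asymptotic to $4^{1+a}|\sin\pi a|\,e^{-2\pi\sqrt{an}}$. Our lower bounds do not follow from such results. The target may be a polynomial, the approximants are algebraic functions with about $n^2/2$ parameters, and the constant does not depend on the exponent. The proof does borrow from that theory the idea of continuing the error around a branch point, and we apply it to a determinant. For the upper bounds, we use Gaussian quadrature as in \cite{FSP} and a tapered trapezoidal rule as in \cite{HHT}, which builds on \cite{Ste}. The new step there is to produce, for a general arc, an integral formula with the required positivity.

Section \ref{sec:prelim} fixes the notation and defines flat points. In Section \ref{sec:lower} we show that each flat point forces many small eigenvalues. Section \ref{sec:upper} constructs the approximating pencils, and Section \ref{sec:rates} combines the two estimates.

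\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A convex body is a compact convex set with nonempty interior. Throughout, $\eps>0$ is sufficiently small and
\[
 \Lambda=\log(1/\eps).
\]
The letters $C,c$ denote positive constants that may change from line to line. They depend on the target, but never on $n$, $\eps$ or the approximating matrices.

A \emph{pencil of size $n$} is an affine map $L:\R^2\to\Sym^n$, and $S=\{x:L(x)\succeq0\}$ is a \emph{spectrahedron of size $n$}. Sizes add under intersection. If $S\supset K$ and $x\in\partial K$, we say that $S$ is \emph{$\eps$-tight at $x$} when $\dist(x,\R^2\setminus S)\le\eps$.

Let $L\succeq0$ on $K$, and fix an interior point $o$ of $K$. If $L(o)v=0$, then the affine function $v^TL(x)v$ has a local minimum $0$ at $o$. Hence it vanishes identically, and $L(x)v=0$ on $K$ and so everywhere. After removing this common kernel and applying a congruence, we may assume $L(o)=I$. Such a pencil is called \emph{normalized}. Since it is positive semidefinite on a fixed disk around $o$, its coefficients have norm at most $C$. Thus $\eps$-tightness at $x$ implies $\lmin(L(x))\le C\eps$.

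Our constructions use \emph{arrow pencils}. If $d_1,\dots,d_m>0$, the Schur complement gives
\begin{equation}\label{eq:arrow}
\begin{pmatrix}
 \ell_0&\ell_1&\cdots&\ell_m\\
 \ell_1&d_1&&\\
 \vdots&&\ddots&\\
 \ell_m&&&d_m
\end{pmatrix}\succeq0
\iff \sum_{j=1}^m\frac{\ell_j^2}{d_j}\le \ell_0 .
\end{equation}

\subsection{Regular points and flat points}
A point of $\partial K$ is \emph{regular} if, near this point, $\partial K$ is a real analytic arc with nonzero curvature. A point $p\in\partial K$ is \emph{flat of order $\alpha>2$} if there are affine coordinates $(t,y)$ centered at $p$ in which $K$ is given near $p$ by $y\ge0$, $t_-(y)\le t\le t_+(y)$, where
\begin{equation}\label{eq:flat}
 t_\pm(y)=\pm y^{1/\alpha}\bigl(1+h_\pm(\log y)\bigr),\qquad |h_\pm(\sigma)|\le Ce^{\delta\Re\sigma}.
\end{equation}
Here $\delta>0$, and $h_\pm$ are holomorphic in a left half-plane and real on the real axis. The tangent line $y=0$ meets $K$ only at $p$. We put $\gamma=2/\alpha\in(0,1)$.

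\begin{example}\label{ex:flat}
At an isolated zero of the curvature, an analytic convex arc can be written as $y=t^\alpha(1+O(t))$ with an even integer $\alpha\ge4$. Then $t_\pm$ are convergent power series in $\pm y^{1/\alpha}$, so the point is flat. The origin is flat for $y\ge|t|^\alpha$ with any real $\alpha>2$. The $\ell_\alpha$ ball with $\alpha>2$ is given near its four points on the axes by $|t|\le(1-(1-y)^\alpha)^{1/\alpha}$. These points are flat, and its other boundary points are regular.
\end{example}

\begin{lemma}\label{lem:projective}
The form \eqref{eq:flat} is preserved, possibly with a smaller $\delta$, by every change of coordinates
\[
 (t',y')=\frac{(c_1t+c_2y,\ c_1^\alpha y)}{1+c_3t+c_4y},\qquad c_1>0 .
\]
In particular, projective transformations send flat points to flat points.
\end{lemma}

\begin{proof}
On either arc, put $y=e^\sigma$ and $y'=e^{\sigma'}$. Then
$\sigma'=\sigma+\alpha\log c_1+O(e^{\Re\sigma/\alpha})$,
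and this map has a holomorphic inverse of the same form on a left half-plane. Moreover $t'e^{-\sigma'/\alpha}=\pm1+O(e^{\delta'\Re\sigma})$ with $\delta'=\min\{\delta,1/\alpha\}$.
\end{proof}

Regular points are also preserved. If a projective transformation is defined on all of $K$, then clearing its denominator turns pencils into pencils of the same size. Containment of $K$ is preserved, and $\eps$-tightness becomes $C\eps$-tightness.

\subsection{An integral representation}
Let $\psi$ be holomorphic on $\C\setminus(-\infty,0]$, real on $(0,\infty)$, and continuous up to each side of the cut. Suppose that $\psi(0)=0$, that $\psi(y)=O(|y|^\beta)$ at infinity for some $\beta<1$, and that $a^{-1}\Im\psi(-a+i0)$ is integrable near $a=0$. Cauchy's formula for $\psi(y)/y$ on a keyhole contour gives
\begin{equation}\label{eq:cauchy}
 \psi(y)=\frac1\pi\int_0^\infty\frac{y}{y+a}\,\Im\psi(-a+i0)\,\frac{da}{a}.
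\end{equation}

\section{Small eigenvalues at a flat point}\label{sec:lower}

In this section $L$ is a normalized pencil of size $n$, and $p$ is a flat point of order $\alpha$. By Lemma \ref{lem:projective}, we can choose the affine coordinates in \eqref{eq:flat} so that $o=(0,1)$. Denote this coordinate function $y$ by $\ell_p$. Then
\begin{equation}\label{eq:L}
 L=(1-y)A+tB+yI,\qquad A=L(p)\succeq0,\qquad \|A\|,\|B\|\le C .
\end{equation}
We divide by $1-y$ and use $(t,y)/(1-y)$ as new coordinates near $p$, keeping the notation of \eqref{eq:flat}. This gives a constant $y_*\in(0,1)$ such that
\[
 A+t_\pm(y)B+yI\succeq0\qquad(0<y\le y_*).
\]
Define
\[
 X(y)=y^{1/\alpha}(A+yI)^{-1/2}B(A+yI)^{-1/2}.
\]
Decreasing $y_*$ so that $|h_\pm|\le1/2$, we have
\begin{equation}\label{eq:X}
 I\pm(1+h_\pm(\log y))X(y)\succeq0,\qquad\|X(y)\|\le2\qquad(0<y\le y_*).
\end{equation}
Let $V_p(r)$ be the span of the eigenvectors of $A=L(p)$ whose eigenvalues are at most $r$.

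\subsection{Two consequences of flatness}
Both of the following lemmas depend on $\alpha>2$. The first says that different flat points cannot share eigenvectors.

\begin{lemma}\label{lem:direct}
Let $p_1,\dots,p_\kappa$ be distinct flat points. There is $c>0$ such that $\sum_i\dim V_{p_i}(r)\le n$ for $0<r\le c$.
\end{lemma}

\begin{proof}
Let $v\in V_p(r)$ be a unit vector. Then $\|Av\|\le r$. Since
\[
 B=r^{-1/\alpha}(A+rI)^{1/2}X(r)(A+rI)^{1/2},
\]
\eqref{eq:X} gives $\|Bv\|\le Cr^{1/2-1/\alpha}$. By \eqref{eq:L},
\[
 \|L(x)v-\ell_p(x)v\|\le Cr^{1/2-1/\alpha}\qquad(x\in K).
\]
Let $q\ne p$ be another flat point and let $w\in V_q(r)$ be a unit vector. Applying this estimate to $q$, $w$ and $x=p$, we obtain
\[
 \ell_q(p)\,v^Tw=v^TL(p)w+O(r^c)=O(r^c).
\]
Here $\ell_q(p)>0$. Hence $|v^Tw|<1/\kappa$ for small $r$, and the sum of the spaces $V_{p_i}(r)$ is direct.
\end{proof}

\begin{lemma}\label{lem:frobenius}
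We have $\displaystyle\int_0^{y_*}\|X(y)\|_F^2\,\frac{dy}{y}\le Cn$.
\end{lemma}

\begin{proof}
We may assume $A=\diag(a_1,\dots,a_n)$ with $a_1\le\dots\le a_n$. Then
\[
 X_{ij}(y)^2=\frac{B_{ij}^2\,y^\gamma}{(a_i+y)(a_j+y)}.
\]
Let $i\le j$. If $a_i=0$, then $B_{ij}=0$, because $\gamma<1$ and $X(y)$ is bounded as $y\to0$. Otherwise put $b_i=\min\{a_i,y_*\}$. The formula gives
\[
 X_{ij}(y)^2\le
 \begin{cases}
 4(y/b_i)^{\gamma}X_{ij}(b_i)^2&(0<y\le b_i),\\
 2(y/b_i)^{\gamma-1}X_{ij}(b_i)^2&(b_i<y\le y_*).
 \end{cases}
\]
Thus $\int_0^{y_*}X_{ij}(y)^2\,dy/y\le CX_{ij}(b_i)^2$. For each $i$, we have $\sum_jX_{ij}(b_i)^2\le\|X(b_i)\|^2\le4$. Summing over $i$ proves the lemma.
\end{proof}

\subsection{The number of small eigenvalues}

\begin{prop}\label{prop:count}
Suppose that $\lmin(L(x))\le\eps$ for all $x$ in a fixed neighborhood of $p$ in $\partial K$. Then
\[
 \Lambda^2\le4\pi^2\dim V_p\bigl(e^{-\sqrt\Lambda}\bigr)+C\Lambda^{3/2}+Cn\Lambda^{-1/2}.
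\]
\end{prop}

\begin{proof}
Put $W=\sqrt\Lambda$, $m=\dim V_p(e^{-W})$ and $T_\pm(\sigma)=\pm e^{\sigma/\alpha}(1+h_\pm(\sigma))$. In a left half-plane, consider the meromorphic function
\[
 D(\sigma)=\frac{\det(A+T_+(\sigma)B+e^\sigma I)\,\det(A+T_-(\sigma)B+e^\sigma I)}{\det(A+e^\sigma I)^2},
\]
and let $u=\log|D|$. We compare $u$ on the lines $\Im\sigma=0$ and $\Im\sigma=2\pi$. In what follows, $s\le-W$ is real and $y=e^s$.

\smallskip
\emph{Step 1: the two lines.}
Let $\mu_1,\dots,\mu_n\in[-2,2]$ be the eigenvalues of $X(y)$, and let $\omega=e^{2\pi i/\alpha}$. For $\sigma=s+2\pi ik$ with $k=0,1$, we have $D(\sigma)=\prod_jD_{j,k}$, where
\[
 D_{j,k}=\bigl(1+\omega^k(1+h_+(\sigma))\mu_j\bigr)\bigl(1-\omega^k(1+h_-(\sigma))\mu_j\bigr).
\]
For real $\mu$ we have $|1\pm\omega\mu|\ge\sin(2\pi/\alpha)>0$. Hence both factors of $D_{j,1}$ have modulus at least $c$. In particular $D\not\equiv0$. Since $|1-\mu^2|\le|1-\omega^2\mu^2|$, we also get
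\[
 |D_{j,0}|\le(1+Ce^{\delta s})|D_{j,1}|.
\]
By assumption $\lmin(A+t_\pm(y)B+yI)\le C\eps$, while $A+yI\succeq yI$. Therefore each of the two semidefinite matrices in \eqref{eq:X} has an eigenvalue in $[0,C\eps/y]$. These eigenvalues are two of the $2n$ factors of $D(s)$, and all the factors are bounded. It follows that
\begin{equation}\label{eq:gain}
 u(s+2\pi i)-u(s)\ge2\max\{s+\Lambda-C,\,0\}-Cne^{\delta s}.
\end{equation}

The numbers $\omega(1+h_\pm)$ are not real, so the $2n$ factors of $D(s+2\pi i)$ avoid $(-\infty,0]$. The sum $\vartheta(s)$ of their principal arguments is thus a continuous branch of $\arg D(s+2\pi i)$. The function $\Arg(1+\omega\mu)+\Arg(1-\omega\mu)$ is smooth, even and zero at $\mu=0$. Hence $|\vartheta(s)|\le C\|X(y)\|_F^2+Cne^{\delta s}$, and Lemma \ref{lem:frobenius} yields
\begin{equation}\label{eq:arg}
 \int_{-\infty}^{-W}|\vartheta(s)|\,ds\le Cn .
\end{equation}

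\smallskip
\emph{Step 2: a local integral bound.}
Let $\Delta$ be the disk of radius $14$ centered at $s+2\pi i$. For each $T\in\{T_+,T_-,0\}$, the function
\[
 v(\sigma)=\log\bigl|\det\bigl((A+yI)^{-1/2}(A+T(\sigma)B+e^\sigma I)(A+yI)^{-1/2}\bigr)\bigr|
\]
is subharmonic on $\Delta$. By \eqref{eq:X} the matrix has norm at most $C$, so $v\le Cn$ on $\Delta$. At the center, $v\ge-Cn$ by Step 1. The sub-mean value inequality gives $\iint_\Delta|v|\le Cn$. Since $u$ is the combination of these three functions with coefficients $1,1,-2$, we obtain
\begin{equation}\label{eq:L1}
 \int_{s-1}^{s+1}\int_{-2\pi}^{2\pi}|u(s'+i\phi)|\,d\phi\,ds'\le Cn .
\end{equation}

\smallskip
\emph{Step 3: counting the poles.}
Choose a smooth function $\chi:\R\to[0,1]$ that is supported in $[-\Lambda-W,-W]$, equals $1$ on $[-\Lambda,-2W]$, and satisfies $|\chi'|\le C/W$ and $|\chi''|\le C/W^2$. The function
\[
 M(\phi)=\int\chi(s)\,u(s+i\phi)\,ds
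\]
is continuous, and it is smooth near $\phi=2\pi$. The Laplacian of $u$ has mass $2\pi\ord_\zeta D$ at each zero or pole $\zeta$ of $D$. Thus, as distributions,
\[
 M''(\phi)=2\pi\sum_\zeta(\ord_\zeta D)\,\chi(\Re\zeta)\,\delta_{\Im\zeta}-\int\chi''(s)\,u(s+i\phi)\,ds,
\]
where $\delta_a$ is the unit mass at $a$. A pole with $0<\Im\zeta\le2\pi$ has the form $\log a+i\pi$ for an eigenvalue $a$ of $A$. The total order of those with $\chi(\Re\zeta)\ne0$ is at most $2m$. Also, $\chi''$ is supported on two intervals of length $W$. Dropping the zeros and using \eqref{eq:L1}, we get
\begin{align*}
 M(2\pi)-M(0)&=2\pi M'(2\pi)-\int_{(0,2\pi)}\phi\,dM'(\phi)\\
 &\le2\pi M'(2\pi)+4\pi^2m+Cn/W .
\end{align*}
The Cauchy--Riemann equations and \eqref{eq:arg} give
\[
 M'(2\pi)=-\int\chi\vartheta'\,ds=\int\chi'\vartheta\,ds\le Cn/W .
\]
Finally, \eqref{eq:gain} gives $M(2\pi)-M(0)\ge(\Lambda-2W-C)^2-Cne^{-\delta W}$. These three inequalities prove the proposition.
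\end{proof}

\section{Construction of arrow pencils}\label{sec:upper}

We cover the boundary by short arcs. For each arc we construct a spectrahedron that is tight on that arc and contains all of $K$, so that the pieces can be intersected.

\subsection{Regular arcs}

\begin{prop}\label{prop:regular}
There are absolute constants $\eta_0,C>0$ with the following property. Let $g$ be holomorphic on $|t|<5$ and real on the real axis, with $|g(t)-t^2|\le\eta_0$. Suppose that the graph $y=g(t)$ over $[-2,2]$ is a part of $\partial K$. Then for every $m\ge C$ there is a spectrahedron $S\supset K$ of size $m+1$ which is $C4^{-m}$-tight at $(t,g(t))$ for all $|t|\le1/20$.
\end{prop}

\begin{proof}
Let $l$ be the affine function that agrees with $g$ at $\pm1$, and put
\begin{gather*}
 Y=y-g(-1)-g'(-1)(t+1),\qquad Z=y-g(1)-g'(1)(t-1),\\
 T=l(t)-y .
\end{gather*}
These affine functions are linearly independent, and $Y,Z>0$ in the interior of $K$. On the curve $y=g(t)$ we have
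\[
 Y=(1+t)^2u_1(t),\qquad Z=(1-t)^2u_2(t),\qquad T=(1-t^2)u_3(t),
\]
where the $u_i$ are holomorphic and equal to $1+O(\eta_0)$ on $|t|\le4$. The function
\[
 \zeta(t)=\frac{(1+t)\sqrt{u_1}-(1-t)\sqrt{u_2}}{(1+t)\sqrt{u_1}+(1-t)\sqrt{u_2}}=t+O(\eta_0)
\]
fixes $\pm1$, and for small $\eta_0$ it has a holomorphic inverse on $|\zeta|<2$. Write $u_3/\sqrt{u_1u_2}=U(\zeta)$, so that $U=1+O(\eta_0)$. On the arc $-1<t<1$, the ratio $\xi=Y/Z=(1+\zeta)^2/(1-\zeta)^2$ runs through $(0,\infty)$, and
\[
 \frac TZ=\psi(\xi):=\sqrt\xi\;U\Bigl(\frac{\sqrt\xi-1}{\sqrt\xi+1}\Bigr).
\]
This formula defines $\psi$ on the whole cut plane, and $\Im\psi(-a+i0)=\sqrt a\,\Re U>0$. Hence \eqref{eq:cauchy} holds with a positive density. In particular, $\psi$ is increasing and concave on $(0,\infty)$.

With $v=\xi-1$ and $\lambda=1/(1+a)$, we have
\[
 \frac{\xi}{\xi+a}=\frac1{1+a}+\frac{a}{(1+a)^2}\Bigl(v-\frac{\lambda v^2}{1+\lambda v}\Bigr).
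\]
Therefore
\[
 \psi(\xi)=\psi(1)+\psi'(1)v-v^2\int_0^1\frac{d\nu(\lambda)}{1+\lambda v}
\]
for a positive measure $\nu$ of mass $-\psi''(1)/2\le C$. Define $\psi_m$ by replacing $\nu$ with its $m$-point Gaussian rule, with nodes $\lambda_j\in(0,1)$ and weights $\nu_j>0$. For $v>-1$, the derivative of order $2m$ of $(1+\lambda v)^{-1}$ with respect to $\lambda$ is nonnegative on $[0,1]$. The error formula for Gaussian quadrature thus gives $\psi_m\ge\psi$ on $(0,\infty)$. Since the rule is exact in degrees less than $2m$, the geometric series gives $\psi_m-\psi\le C4^{-m}$ for $|v|\le1/2$.

Let $S$ be defined by the arrow pencil \eqref{eq:arrow} with
\begin{gather*}
 \ell_0=\psi(1)Z+\psi'(1)(Y-Z)-T,\\
 \ell_j=\sqrt{\nu_j}\,(Y-Z),\qquad d_j=(1-\lambda_j)Z+\lambda_jY .
\end{gather*}
Where $Y,Z>0$, the set $S$ is given by $Z\psi_m(Y/Z)-T\ge0$.

Put $F=Z\psi(Y/Z)-T$. Let $x$ be an interior point of $K$ and $\xi_0=Y(x)/Z(x)$. By concavity, the affine function $\psi(\xi_0)Z+\psi'(\xi_0)(Y-\xi_0Z)-T$ is nonnegative on the arc, and it vanishes at the point with $\xi=\xi_0$. So it defines the tangent line there and is nonnegative on $K$. Its value at $x$ is $F(x)$. Thus $F(x)\ge0$, and $K\subset S$ follows from $\psi_m\ge\psi$.

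Finally, $F=0$ on the arc, and $\partial F/\partial y=(\psi-\xi\psi')+\psi'+1\ge1$. For $|t|\le1/20$ and small $d>0$, the point $(t,g(t)-d)$ has $|v|\le1/2$ and $F\le-d$. It lies outside $S$ once $d>C4^{-m}$.
\end{proof}

\subsection{An integral formula at a flat point}

The symmetric case indicates what is needed.

\begin{example}
The region $y\ge|t|^\alpha$ is given by $t^2\le y^\gamma$, and
\[
 y^\gamma=\frac{\sin\pi\gamma}{\pi}\int_{-\infty}^\infty e^{\gamma s}\Bigl(1-\frac{e^s}{y+e^s}\Bigr)ds .
\]
A quadrature rule with positive weights turns this inequality into the form \eqref{eq:arrow}. Each node costs one row and serves both sides of the flat point. For an asymmetric flat point, the density becomes a quadratic polynomial in $t$. To keep the cost at one row per node, we arrange that this polynomial is a perfect square.
\end{example}

We use the kernel
\[
 k(\sigma,y)=\frac{e^\sigma}{y+e^\sigma}-\frac{e^\sigma}{1+e^\sigma}=\frac{(1-y)e^\sigma}{(y+e^\sigma)(1+e^\sigma)} .
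\]

\begin{prop}\label{prop:formula}
Let $p$ be a flat point of order $\alpha$. After a projective transformation defined on $K$ and preserving the form \eqref{eq:flat}, there are smooth functions $\tau_\pm,\rho$ on $(0,\infty)$ and a function $q(t,\sigma)=q_0(\sigma)+q_1(\sigma)t+q_2(\sigma)t^2$ with the following properties. We set $\tau_\pm(0)=0$.
\begin{enumerate}
\item\label{it:size}
We have $\frac12y^{1/\alpha}\le\pm\tau_\pm(y)\le\frac32y^{1/\alpha}$ and $\pm\tau_\pm'(y)\ge cy^{1/\alpha-1}$. Also $c\le\rho\le C$, and $\rho(y)\to1$ as $y\to\infty$.
\item\label{it:contain}
We have $K\subset\{0\le y\le\frac12,\ \tau_-(y)\le t\le\tau_+(y)\}$, and
$|\tau_\pm(y)-t_\pm(y)|\le\exp(-cy^{-1/8})$ for small $y$.
\item\label{it:square}
The $q_i$ are holomorphic near the strip $|\Im\sigma|\le\pi$. On this strip,
\[
 |q(t,\sigma)|\le C(t^2+e^{\gamma\Re\sigma}),\qquad|q_2(\sigma)|\le Ce^{-\delta|\Re\sigma|}.
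\]
For real $s$, the polynomial $q(\cdot,s)$ is the square of a real affine function.
\item\label{it:integral}
The function $F(t,y)=\rho(y)(t-\tau_+(y))(t-\tau_-(y))$ satisfies
\[
 F(t,y)=F(t,1)+\int_{-\infty}^\infty q(t,s)\,k(s,y)\,ds .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Fix a small $\eta>0$, depending only on $\alpha$. The transformation $(t,y)\mapsto(t,y)/(1+Ry)$ multiplies $t/y^{1/\alpha}$ by $(1+Ry)^{1/\alpha-1}$. Taking $R$ large, we may therefore assume that $0\le y\le\frac12$ and $|t|\le(1+\eta)y^{1/\alpha}$ on $K$.

\smallskip
\emph{Step 1: extension of the two arcs.}
Let $s_0<0$ have large absolute value. For $|\Im\sigma|\le3\pi$, put
\[
 z=e^{(s_0-\sigma)/8},\qquad G(\sigma)=e^{-z},\qquad\tilde\sigma=\sigma+16\log(1-G(\sigma)).
\]
Since $\Re z>0$, we have $|G|<1$ and $|1-G|\le\min\{2,|z|\}$. Hence
$\Re\tilde\sigma\le s_0+12-|\Re\sigma-s_0|$.
By the choice of $s_0$, the values $h_\pm(\tilde\sigma)$ are defined and have modulus at most $\eta e^{-\delta|\Re\sigma-s_0|}$. Set
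\[
 H_\pm(\sigma)=h_\pm(\tilde\sigma)+3\eta G(\sigma),\qquad
 \tau_\pm(y)=\pm y^{1/\alpha}(1+H_\pm(\log y)).
\]
Then $|H_\pm|\le4\eta$ and $|H_+-H_-|\le Ce^{-\delta|\Re\sigma|}$ on the strip. Cauchy's estimate gives $|H_\pm'|\le\eta$ on $\R$, and the assertions on $\tau_\pm$ in (\ref{it:size}) follow.

Let $s$ be real. If $G(s)\ge2/3$, then $H_\pm(s)\ge\eta$. If $G(s)<2/3$, then $\tilde s\le s\le s_0+8$ and $s-\tilde s\le48G(s)$. On $(-\infty,s_0+8]$ we have $|h_\pm'|\le Ce^{\delta s_0}\le\eta/48$. So in this case
\[
 0\le H_\pm(s)-h_\pm(s)\le4\eta G(s).
\]
This proves (\ref{it:contain}).

\smallskip
\emph{Step 2: choice of a phase.}
Put $b_1=H_+-H_-$, $b_2=(1+H_+)(1+H_-)$ and
\[
 Q(t,\sigma)=t^2-b_1(\sigma)e^{\sigma/\alpha}t-b_2(\sigma)e^{2\sigma/\alpha}.
\]
Then $Q(t,\log y)=(t-\tau_+(y))(t-\tau_-(y))$. For $|\Im\sigma|<2\pi$ and $j=1,2$, let
\[
 b_j^\pm=e^{\pm ij\pi/\alpha}\,b_j(\sigma\pm i\pi),\qquad
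 \beta_j=\frac{e^{i\theta}b_j^+-e^{-i\theta}b_j^-}{2i},
\]
and consider the following equation for $\theta$:
\begin{equation}\label{eq:disc}
 \beta_1^2+4\beta_2\sin\theta=0 .
\end{equation}
At $b_1^\pm=0$, $b_2^\pm=e^{\pm2\pi i/\alpha}$, it has the solution $\theta=0$, and the derivative of the left side with respect to $\theta$ is $4\sin(2\pi/\alpha)>0$. For small $\eta$, the implicit function theorem gives a unique small solution $\theta$, holomorphic in $(b_1^\pm,b_2^\pm)$. It vanishes when $b_1^\pm=0$. Thus $\theta(\sigma)$ is holomorphic and $O(e^{-\delta|\Re\sigma|})$ on $|\Im\sigma|<2\pi$.

For real $\sigma=s$, the numbers $b_j^+$ and $b_j^-$ are conjugate. Hence $\theta(s)$ is real by uniqueness, $\beta_1$ is real, and $\beta_2>0$. By \eqref{eq:disc},
\begin{equation}\label{eq:square}
\begin{aligned}
 \Im\bigl(e^{i\theta(s)}Q(t,s+i\pi)\bigr)&=t^2\sin\theta-\beta_1e^{s/\alpha}t-\beta_2e^{2s/\alpha}\\
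 &=-\beta_2\Bigl(e^{s/\alpha}+\frac{\beta_1t}{2\beta_2}\Bigr)^2 .
\end{aligned}
\end{equation}

\smallskip
\emph{Step 3: a multiplier with this phase.}
For $|\Im\sigma|<\pi$, define
\[
 r(\sigma)=-\frac1\pi\int_{-\infty}^\infty\frac{\theta(s)\,ds}{1+e^{\sigma-s}} .
\]
Moving the line of integration within $|\Im s|\le3\pi/2$, we extend $r$ holomorphically to $|\Im\sigma|<5\pi/2$. On $|\Im\sigma|\le2\pi$ the extension is bounded. By dominated convergence, it tends to $0$ as $\Re\sigma\to+\infty$ and to a real number $r_0$ as $\Re\sigma\to-\infty$. It is real on $\R$, and the Sokhotski--Plemelj formula gives $\Im r(s+i\pi)=\theta(s)$. Consequently $r(\sigma+i\pi)-r(\sigma-i\pi)=2i\theta(\sigma)$.

Put $\rho(y)=e^{r(\log y)}$, which completes (\ref{it:size}), and
\[
 q(t,\sigma)=-\frac{e^{r(\sigma+i\pi)}Q(t,\sigma+i\pi)-e^{r(\sigma-i\pi)}Q(t,\sigma-i\pi)}{2\pi i}.
\]
The bounds in (\ref{it:square}) follow from those on $r$, $b_j$ and $\theta$. For real $s$, the function $F$ continued to the cut plane satisfies $q(t,s)=-\pi^{-1}\Im F(t,-e^s+i0)$, and this is a square by \eqref{eq:square}. Applying \eqref{eq:cauchy} to $F(t,y)-e^{r_0}t^2$, we get
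\[
 F(t,y)=e^{r_0}t^2-\int_{-\infty}^\infty q(t,s)\frac{y}{y+e^s}\,ds .
\]
Subtracting the same identity at $y=1$ gives (\ref{it:integral}).
\end{proof}

\subsection{Discretization}

We use the following tapered nodes and weights; compare \cite[Section 2]{HHT}:
\[
 s_j=-\Lambda+2\pi\sqrt j,\qquad w_j=\frac{\pi}{\sqrt j}\qquad(j=1,2,\dots).
\]
Put $s_*=-\Lambda+\sqrt2\,\pi$ and $\phi_*=\pi(1-1/\Lambda)$.

\begin{lemma}\label{lem:quadrature}
Let $G$ be holomorphic near the strip $|\Im\sigma|\le\phi_*$. Suppose that $|G(\sigma)|\le g(\Re\sigma)$ on the strip, where $g$ is integrable and tends to $0$ at $+\infty$. Then
\begin{multline*}
 \Bigl|\sum_{j\ge1}w_jG(s_j)-\int_{-\infty}^\infty G(s)\,ds\Bigr|\\
 \le Cg(s_*)+\int_{-\infty}^{s_*}g(s)\,ds+C\eps\int_{s_*}^\infty\max\{e^{-s},1\}\,g(s)\,ds .
\end{multline*}
\end{lemma}

\begin{proof}
Let $J(\sigma)=(\sigma+\Lambda)^2/(4\pi^2)$. In $\Re\sigma>-\Lambda$, the poles of $\pi\cot\pi J$ are the points $s_j$, with residues $1/J'(s_j)=w_j$. Integrate $\frac1{2i}G\cot\pi J$ around the rectangle $s_*\le\Re\sigma\le s'$, $|\Im\sigma|\le\phi_*$, where $J(s')$ is a half-integer. This gives the sum over $s_j<s'$.

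Note that $J(s_*)=1/2$. On both vertical sides the fractional part of $\Re J$ lies in $[1/4,1/2]$, and on the horizontal sides $|\Im J|\ge c$. Hence, on the upper and lower halves of the contour respectively,
\[
 \cot\pi J=\mp i+O(e^{-2\pi|\Im J|}).
\]
By Cauchy's theorem, the constants $\mp i$ contribute $\int_{s_*}^{s'}G(s)\,ds$. The remainder on the vertical sides contributes $O(g(s_*)+g(s'))$. On the horizontal sides, with $s=\Re\sigma$,
\[
 e^{-2\pi|\Im J|}=e^{-(s+\Lambda)(1-1/\Lambda)}\le e\,\eps\max\{e^{-s},1\}.
\]
Letting $s'\to\infty$ proves the lemma.
\end{proof}

\begin{prop}\label{prop:flat}
Let $p$ be a flat point. There is a spectrahedron $S\supset K$ of size at most $\Lambda^2/(4\pi^2)+C\Lambda$ which is $C\Lambda^3\eps$-tight at $(t_\pm(y),y)$ for all $0\le y\le c\Lambda^{-8}$.
\end{prop}

\begin{proof}
We work in the coordinates of Proposition \ref{prop:formula}, which changes only the constants. Let
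\[
 \Omega=\{(t,y):\eps\le y\le1,\ |t|\le3y^{1/\alpha}\}
\]
and
\[
 \Psi(t,y)=F(t,1)+\sum_jw_j\,q(t,s_j)\,k(s_j,y).
\]

\smallskip
\emph{Step 1: the quadrature error.}
For $|\Im\sigma|\le\phi_*$ and $s=\Re\sigma$, we have
$|y+e^\sigma|\ge(y+e^s)\cos(\phi_*/2)\ge(y+e^s)/\Lambda$.
Thus, for $(t,y)\in\Omega$, Lemma \ref{lem:quadrature} applies to $q(t,\sigma)k(\sigma,y)$ with
\[
 g(s)=C\Lambda^2\max\{y,e^s\}^\gamma\min\{e^s/y,\,1,\,e^{-s}\}.
\]
The first two terms in the lemma are $O(\Lambda^2\eps y^{\gamma-1})$. In the third term, the range $s\le\log y$ contributes $O(\Lambda^3\eps y^{\gamma-1})$. The range $s\ge\log y$ contributes $O(\Lambda^2\eps y^{\gamma-1})$, because $\gamma<1$. Hence
\begin{equation}\label{eq:error}
 |\Psi-F|\le C\Lambda^3\eps\,y^{\gamma-1}\quad\text{on }\Omega .
\end{equation}
Comparing coefficients of $t^2$ in (\ref{it:integral}) and letting $y\to\infty$, we find
\[
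 \rho(1)-\int_{-\infty}^\infty q_2(s)\frac{e^s}{1+e^s}\,ds=1 .
\]
Lemma \ref{lem:quadrature}, with $g(s)=C\Lambda\min\{e^s,e^{-\delta s}\}$, now gives
\begin{equation}\label{eq:p2}
 p_2:=\rho(1)-\sum_jw_j\,q_2(s_j)\frac{e^{s_j}}{1+e^{s_j}}=1+O(\Lambda^2\eps)>0 .
\end{equation}

\smallskip
\emph{Step 2: reduction of the number of nodes.}
At most $(\Lambda+1)^2/(4\pi^2)$ nodes satisfy $s_j\le\log2$, and we keep them. Call the other nodes \emph{large}. Since $w_j\le s_j-s_{j-1}$, (\ref{it:square}) gives
\begin{equation}\label{eq:tail}
 \sum_{s_j\text{ large}}w_j\frac{q(t,s_j)}{1+e^{s_j}}\le C\qquad(|t|\le3),
\end{equation}
with uniform convergence. So we can discard all but finitely many large nodes while changing $p_2$, and $\Psi$ on $\Omega$, by at most $\eps$.

Let $d=\lceil2\Lambda\rceil$. To a large node $s$, associate the vector in $\R^{3d+1}$ formed by the number $q_2(s)e^s/(1+e^s)$ and the coefficients of the polynomials $q(t,s)e^{-ls}/(1+e^s)$ for $0\le l<d$. By Carath\'eodory's theorem, the weighted sum of these vectors is reproduced by at most $3d+1$ of the nodes, with new positive weights. This replacement leaves $p_2$ and the sum in \eqref{eq:tail} unchanged. For a large node and $0\le y\le1$,
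\[
 k(s,y)=\frac{1-y}{1+e^s}\Bigl(\sum_{l=0}^{d-1}(-ye^{-s})^l+O(2^{-d})\Bigr).
\]
Since $q(t,s)\ge0$, the replacement changes $\Psi$ by $O(2^{-d})=O(\eps)$ on $\Omega$.

Thus \eqref{eq:error} and \eqref{eq:p2} still hold, and only $m\le\Lambda^2/(4\pi^2)+C\Lambda$ nodes remain. As each $q(\cdot,s_j)$ is a square, we can write
\[
 \Psi(t,y)=p_0+p_1t+p_2t^2+\sum_{j=1}^m\frac{\ell_j(t)^2}{y+a_j},
\]
where $a_j>0$ and the $\ell_j$ are real affine functions.

\smallskip
\emph{Step 3: the spectrahedron.}
Let $\eps_1=C_1\Lambda^3\eps$ with a large constant $C_1$, and put
\[
 S=\{(t,y):y\ge0,\ \Psi(t,y+\eps_1)\le0\}.
\]
By \eqref{eq:arrow} and $p_2>0$, this is a spectrahedron of size $m+3$.

Let $0\le y\le1/2$ and $y'=y+\eps_1$. If $(t,y)\in K$, then by (\ref{it:size}) and (\ref{it:contain}) the number $t$ lies in $[\tau_-(y'),\tau_+(y')]$, at distance at least $c\eps_1(y')^{1/\alpha-1}$ from both ends. This interval has length at least $(y')^{1/\alpha}$. Hence
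\[
 F(t,y')\le-c\eps_1(y')^{\gamma-1}.
\]
If instead $t=\tau_\pm(y+2\eps_1)$, then (\ref{it:size}) gives in the same way
\[
 F(t,y')\ge c\eps_1(y')^{\gamma-1}.
\]
In both cases $(t,y')\in\Omega$, and $c$ does not depend on $C_1$. For large $C_1$, \eqref{eq:error} shows that $\Psi$ has the same sign as $F$ at these points. Therefore $K\subset S$, and
\[
 (\tau_\pm(y),\,y-2\eps_1)\notin S\qquad(2\eps_1\le y\le1/2).
\]
For $y\le c\Lambda^{-8}$, (\ref{it:contain}) gives $|\tau_\pm(y)-t_\pm(y)|\le\eps$. So $S$ is $3\eps_1$-tight at $(t_\pm(y),y)$ for $2\eps_1\le y\le c\Lambda^{-8}$. For $y<2\eps_1$ the same holds because $S\subset\{y\ge0\}$.
\end{proof}

\section{Rates of approximation}\label{sec:rates}

\subsection{Proofs of Theorems \ref{thm:function} and \ref{thm:body}}

\begin{thm}\label{thm:main}
Let $K\subset\R^2$ be a convex body. Let $\Gamma\subset\partial K$ be a compact set consisting of regular points and of $\kappa$ flat points, and suppose that $\Gamma$ contains a neighborhood in $\partial K$ of each of these flat points. Let $N(\eps)$ be the least size of a spectrahedron that contains $K$ and is $\eps$-tight at every point of $\Gamma$. If $\kappa=0$, then $N(\eps)\le C\Lambda$. If $\kappa\ge1$, then
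\[
 \frac{\kappa}{4\pi^2}\Lambda^2-C\Lambda^{3/2}\le N(\eps)\le\frac{\kappa}{4\pi^2}\Lambda^2+C\Lambda\log\Lambda .
\]
\end{thm}

\begin{proof}
For the lower bound, take such a spectrahedron and let $n$ be the size of its normalized pencil $L$. Then $\lmin(L(x))\le C\eps$ on $\Gamma$. Apply Proposition \ref{prop:count} with $C\eps$ at each flat point and add the inequalities. By Lemma \ref{lem:direct},
\[
 \kappa\Lambda^2\le(4\pi^2+C\Lambda^{-1/2})\,n+C\Lambda^{3/2},
\]
which gives the claim.

For the upper bound, consider first a regular point. In suitable affine coordinates, the boundary near it is $y=g(t)=t^2+O(t^3)$. For small $r$, the rescaled function $g(rt)/r^2$ satisfies the hypothesis of Proposition \ref{prop:regular}. Thus size $O(\Lambda)$ suffices for $\eps$-tightness on a fixed neighborhood of the point, and hence on any fixed compact set of regular points. This settles the case $\kappa=0$.

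At a flat point, apply Proposition \ref{prop:flat} with $\eps\Lambda^{-4}$ in place of $\eps$. We obtain $\eps$-tightness for $0\le y\le c\Lambda^{-8}$ with size $\Lambda^2/(4\pi^2)+O(\Lambda\log\Lambda)$.

It remains to cover the range $c\Lambda^{-8}\le y\le r_0$ for a small constant $r_0$. Under the scaling $(t,y)\mapsto(r^{-1/\alpha}t,r^{-1}y)$, the two arcs become
\[
 t=\pm y^{1/\alpha}\bigl(1+h_\pm(\log r+\log y)\bigr).
\]
As $r\to0$, these functions converge to $\pm y^{1/\alpha}$ uniformly on the complex disk $|y-1|\le1/2$. The limit arcs have nonzero curvature at $y=1$. Hence, for each sign, a further affine change of coordinates, independent of $r$, makes Proposition \ref{prop:regular} applicable for all $r\le r_0$. The inverse of the scaling is a contraction. So size $O(\Lambda)$, uniformly in $r$, suffices for $\eps$-tightness on $(1-c)r\le y\le r$. The remaining range is covered by $O(\log\Lambda)$ such intervals. The intersection of all these spectrahedra has the required size.
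\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:body}]
By Example \ref{ex:flat}, Theorem \ref{thm:main} applies with $\Gamma=\partial K$. We may assume that $K$ contains the disk of radius $r$ about the origin. If $S$ is within Hausdorff distance $\eps$ of $K$, a comparison of support functions gives
\[
 (1-\eps/r)K\subset S\subset(1+\eps/r)K .
\]
Then a dilate of $S$ contains $K$ and is $C\eps$-tight on $\partial K$.

Conversely, let $S\supset K$ be $\eps$-tight on $\partial K$. If $x\in\partial K$ and $(1+d)x\in S$ with $d>0$, then $S$ contains the disk of radius $rd/(1+d)$ about $x$, so $d\le C\eps$. Hence $K\subset S\subset(1+C\eps)K$.

The least size needed for Hausdorff distance $\eps$ is therefore $O(\Lambda)$ if $\kappa=0$, and $\kappa\Lambda^2/(4\pi^2)+O(\Lambda^{3/2})$ if $\kappa\ge1$. Solving for $\Lambda$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:function}]
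It suffices to prove the same estimates for the least size needed for uniform error $\eps$.

Suppose that $|\lmin(A+tB)-f(t)|\le\eps$ on $[-1,1]$. The spectrahedron $\{(t,x):A+tB+(\eps-x)I\succeq0\}$ contains the convex body
\[
 \{(t,x):|t|\le1,\ \min f-1\le x\le f(t)\},
\]
and it is $2\eps$-tight on the graph of $f$. The lower bound follows from Theorem \ref{thm:main}, with $\Gamma$ the graph over a slightly smaller interval.

For the upper bound, we need a pencil in which the coefficient of $x$ is $-I$. Take a compact interval $J$ that contains $[-1,1]$ in its interior and on which $f$ is strictly concave. Consider the closed convex cone
\[
 \widehat K=\{(z,t,x)\in\R^3: x\le zf(s)+(t-sz)f'(s)\text{ for all }s\in J\}.
\]
It contains $(0,0,-1)$ in its interior. It is pointed: if equality holds for all $s$, then differentiation gives $(t-sz)f''(s)=0$, whence $z=t=x=0$. So $\widehat K$ has a compact base $K$. Near the points $(1,t,f(t))$ with $|t|\le1$, its section $z=1$ is given by $x\le f(t)$. Let $\Gamma\subset\partial K$ be the central projection of these points. By Example \ref{ex:flat} and Lemma \ref{lem:projective}, Theorem \ref{thm:main} applies to $K$ and $\Gamma$.

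Normalize the resulting pencil at the point of $K$ on the ray through $(0,0,-1)$, and extend it linearly to $\R^3$. Up to a positive factor it has the form $zA+tB-xI$, and it is positive semidefinite on $\widehat K$. Thus $\lmin(A+tB)\ge f(t)$ on $[-1,1]$. Tightness gives $\lmin(A+tB-f(t)I)\le C\eps$ there. Since the size can be increased by appending large constant diagonal entries, the theorem follows.
\end{proof}

\subsection{Algebraic boundaries}

We finally show that the geometric rate is optimal for algebraic boundaries. We use the following form of the Helton--Vinnikov theorem \cite{HV}. Let $P\in\R[x_1,x_2]$ with $P(0)\ne0$, and suppose that the polynomial $\tau\mapsto P(\tau x)$ has only real roots for every $x\in\R^2$. Then the closure of the connected component of $\{P\ne0\}$ that contains $0$ is a spectrahedron. The rest of the argument is a growth estimate for rational functions of Zolotarev type; compare \cite{Go}.

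\begin{prop}\label{prop:algebraic}
Suppose that $\partial K$ consists of regular points and lies on an algebraic curve. Then either $K$ is a spectrahedron, or $E_n(K)=e^{-\Theta(n)}$.
\end{prop}

\begin{proof}
The upper bound is contained in Theorem \ref{thm:body}. Suppose that $K$ is not a spectrahedron, and take $o=0$. By analyticity, $\partial K$ lies on a curve $P=0$, where $P$ is real, irreducible over $\C$, and of degree $d$. By the Helton--Vinnikov theorem, $P$ vanishes at a point $z_0$ which either lies in the interior of $K$, or has the form $\tau x$ with $x\in\R^2$ and $\tau\notin\R$.

Let $L$ be a normalized pencil of size $n$ whose spectrahedron is $\eps$-tight on $\partial K$. In the first case $L(z_0)\succeq cI$. In the second case $L(z_0)=I+\tau(L(x)-I)$, so $\|L(z_0)^{-1}\|\le|\tau|/|\Im\tau|$. The coefficients of $L$ are bounded. Hence in both cases $\|L(z)^{-1}\|\le C$ on a fixed complex neighborhood of $z_0$.

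Let $\Sigma$ be the compact Riemann surface of the curve $P=0$. By B\'ezout's theorem, $G=\tr L^{-1}$ is a meromorphic function on $\Sigma$ with at most $dn$ poles. We have $|G|\le Cn$ on a fixed small closed disk $\Delta\subset\Sigma$, and $|G|\ge c/\eps$ on $\partial K$. Let $g$ be the Green function of $\Sigma\setminus\Delta$. The maximum principle gives
\[
 \log|G(x)|\le\log(Cn)+\sum_\zeta g(x,\zeta),
\]
where $\zeta$ runs through the poles of $G$ with multiplicity. Integrate this over a fixed smooth arc of $\partial K$ disjoint from $\Delta$. Since $g$ has only a logarithmic singularity, the integral of $g(\cdot,\zeta)$ is bounded uniformly in $\zeta$. We obtain $\Lambda\le Cn$. The passage from tightness to Hausdorff distance is as in the proof of Theorem \ref{thm:body}.
\end{proof}

\begin{example}
The following three bodies, all bounded by quartic curves, have different rates:
\[
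\begin{array}{c|c|c}
 K&\kappa&-\log E_n(K)\\ \hline
 x_1^4+x_2^4\le1&4&\pi\sqrt n+O(n^{1/4})\\
 x_1^2+x_2^4\le1&2&\pi\sqrt{2n}+O(n^{1/4})\\
 x_1^4+x_2^4+x_1^2+x_2^2\le1&0&\Theta(n)
\end{array}
\]
The first two rows follow from Theorem \ref{thm:body}. In the last row, the quartic is irreducible and has nonreal roots on the line $x_2=0$. It therefore cannot divide the determinant of a pencil with $L(0)=I$. So this body is not a spectrahedron, and Proposition \ref{prop:algebraic} applies.
\end{example}

\end{document}
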